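# Sharp Bernstein–Freedman inequalities for matrix martingales, with application to temporal difference learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the largest eigenvalue of a $d\times d$ matrix martingale by the spectral edge that free probability predicts, plus a remainder that is linear in two noise parameters. These are the weak covariance parameter $v$ and the increment size $R$. The bound covers martingales whose conditional covariances are dominated by multiples of a fixed covariance, all sums of bounded independent matrices, and martingales induced by finite Markov chains. In general the remainder is $(v+R)\,\mathrm{polylog}(d)$. For Gaussian matrices it is $O(v\sqrt{\log d})$, which is optimal. For normalized sums of $n$ bounded matrices, the non-Gaussian error falls from $n^{-1/4}$ to the optimal order $n^{-1/2}$. We also prove a version that assumes only a bound on the terminal quadratic variation. The results yield time-uniform bounds, free of mixing assumptions, on the transition noise in temporal difference (TD) learning.

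## 1 Introduction

Uncertainty quantification for a sequential algorithm often reduces to controlling a martingale. Wu, Wei and Rinaldo (2025) develop this approach for Markovian data. For vector martingales they obtain deviation bounds led by the true variance, and Gaussian approximations whose cost is polynomial in the dimension. For matrices they use a Hoeffding inequality. Like the matrix Freedman inequality (Oliveira, 2009; Tropp, 2011) and its Markovian relatives (Neeman, Shi and Ward, 2024; Peng, Xin and Zhang, 2025), it has a factor $\sqrt{\log d}$ in its leading term, which is often spurious.

For independent summands, free probability supplies the correct leading term (Bandeira, Boedihardjo and van Handel, 2023; Brailovskaya and van Handel, 2024). Van Werde and Sanders (2023) extend this to $\psi$-mixing chains. Two difficulties remain. The theory does not cover martingales. Moreover, its remainders are geometric means, such as $(v\sigma)^{1/2}$ and $R^{1/3}\sigma^{2/3}$, of a noise parameter and the scale $\sigma$ of the leading term. In the scalar Bernstein inequality, by contrast, the non-Gaussian correction is linear in $R$ and does not involve $\sigma$. This paper addresses both difficulties.

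**Summary of the contributions.**

- Theorem 3.1 is a time-uniform martingale inequality with the free leading term and a remainder linear in $v$ and $R$. Theorem 3.3 does the same for arbitrary independent summands. To our knowledge, these orders are new even for i.i.d. sums and for Gaussian matrices (Corollary 3.2).
- Theorem 3.4 covers Markov chain induced martingales. Theorem 3.5 requires only a deterministic bound on the terminal quadratic variation. Proposition 3.6 shows that a deterministic envelope cannot be replaced by bounds on $\sigma$, $v$ and $R$.
- Theorem 4.1 applies these results to the TD matrices.

**Notation.** $\mathbb S^d$ is the space of real symmetric $d\times d$ matrices, and $\langle M,N\rangle=\operatorname{Tr}(M^\top N)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\mathsf F}$ and $\|\cdot\|_*$. We write $|X|=(X^2)^{1/2}$. The letter $C$ denotes universal constants. For a tolerance $\delta\in(0,1)$, we set
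$$\ell=\log(ed/\delta).$$

## 2 Matrix martingales and their free edge

A centered random matrix $X\in\mathbb S^d$ has a *covariance* and a *variance map*,
$$\mathcal C_X(M)=\mathbb E\langle X,M\rangle^2,\qquad \mathcal V_X(M)=\mathbb E[XMX],\qquad M\in\mathbb R^{d\times d}.$$
Each determines the other. Inequalities between covariances are understood pointwise in $M$.

Throughout, $H\in\mathbb S^d$ is deterministic and $G\in\mathbb S^d$ is a centered Gaussian reference matrix, with parameters
$$\sigma^2=\|\mathbb EG^2\|,\qquad v^2=\sup_{\|M\|_{\mathsf F}=1}\mathcal C_G(M),\qquad \sigma_*^2=\sup_{\|u\|_2=\|y\|_2=1}\mathcal C_G(uy^\top)\le v^2 .$$
For a Wigner matrix with $\sigma=1$, both $v$ and $\sigma_*$ are of order $d^{-1/2}$. The *free edge* is
$$\lambda_{\sf free}=\inf_{Z\succ0}\lambda_{\max}\big(H+Z^{-1}+\mathcal V_G(Z)\big)\le\lambda_{\max}(H)+2\sigma. \tag{1}$$
Lehner (1999) showed that it is the top of the spectrum of the free semicircular model of $H+G$. It is the right leading term: Bandeira, Cipolloni, Schröder and van Handel (2024) show that it differs from $\mathbb E\lambda_{\max}(H+G)$ by at most $C\sqrt{v\sigma}\log^{3/4}(ed)$. Our proofs use only the definition (1).

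**Assumption 1.** The sequence $(X_k)_{k\ge1}$ is a martingale difference sequence in $\mathbb S^d$ for a filtration $(\mathscr F_k)$. For some $R>0$ and $r\ge1$, almost surely $\|X_k\|\le R$ and $\|X_k\|_*\le rR$.

The second bound is no restriction, since $r=d$ is always allowed. Increments of rank at most $r$ satisfy it. We write
$$S_n=\sum_{k\le n}X_k,\qquad \mathcal C_k(M)=\mathbb E[\langle X_k,M\rangle^2\mid\mathscr F_{k-1}],\qquad w=\max\{v,\sqrt r\,\sigma_*\}.$$

Following Wu, Wei and Rinaldo (2025), the martingale is *Markov chain induced* if $X_k=F(s_{k-1},s_k)$, where $(s_k)$ is a Markov chain with kernel $P$ and $\mathbb E_{s'\sim P(\cdot\mid s)}F(s,s')=0$ for every $s$.

## 3 Main results

The bounds are stated for $\lambda_{\max}$. Changing all signs gives the corresponding bounds for $\lambda_{\min}$, and hence for the spectral norm. Proofs are in Appendix B.

### 3.1 General matrix martingale bounds

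**Theorem 3.1 (Sharp matrix Bernstein–Freedman inequality).** *Let Assumption 1 hold. Suppose that $\mathcal C_k\le a_k\mathcal C_G$ for predictable scalars $a_k\ge0$. Then each of the following holds with probability at least $1-\delta$, simultaneously for all $n$ with $a_1+\dots+a_n\le1$:*
$$\lambda_{\max}(H+S_n)\le\lambda_{\sf free}+C\,(v\ell^2+R\ell^3), \tag{2}$$
$$\lambda_{\max}(H+S_n)\le\lambda_{\sf free}+15\,w\sqrt\ell+36\,R\ell. \tag{3}$$

Neither remainder involves $\sigma$ or $H$. The bound (2) does not depend on the rank of the increments. When $r$ is bounded, the remainder in (3) has the form of the scalar Bernstein inequality. Letting the increments shrink gives the next result, with no rank condition.

**Corollary 3.2 (Gaussian matrices).** *With probability at least $1-\delta$, we have $\lambda_{\max}(H+G)\le\lambda_{\sf free}+15v\sqrt\ell$. Moreover,*
$$\mathbb E\lambda_{\max}(H+G)\le\lambda_{\sf free}+15\,v\sqrt{2+\log d}.$$

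Bandeira, Boedihardjo and van Handel (2023) obtain the remainder $\sqrt{v\sigma}\,(\log d)^{3/4}$, which gives $\mathbb E\|G\|\lesssim\sigma+v(\log d)^{3/2}$. Corollary 3.2 gives $\sigma+v\sqrt{\log d}$, an order previously known for independent entries (Bandeira and van Handel, 2016).

For independent summands, the covariances need not be comparable to one another.

**Theorem 3.3 (Independent summands).** *Let $X_1,\dots,X_n$ be independent and satisfy Assumption 1, and let $G$ have the covariance of $S_n$. Then, with probability at least $1-\delta$,*
$$\lambda_{\max}(H+S_n)\le\lambda_{\sf free}+C\min\{v\ell^2+R\ell^3,\ (w+R)\ell\}. \tag{4}$$

The closest result is that of Brailovskaya and van Handel (2024). It controls the whole spectrum, with remainder
$$\sqrt{v\sigma}\,(\log d)^{3/4}+\sigma_*\sqrt\ell+R^{1/3}\sigma^{2/3}\ell^{2/3}+R\ell .$$
For extreme eigenvalues, Tropp (2026) improves the third term to essentially $\sqrt{R\sigma\ell}$. For a normalized sum with $R\asymp n^{-1/2}$, these non-Gaussian errors are of order $n^{-1/6}$ and $n^{-1/4}$. In (4) the order is $n^{-1/2}$.

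**Remark (optimality).** The linear dependence on $v$ and on $R$ cannot be improved.

- If $G$ is diagonal with standard Gaussian entries, then $v=1$ and $\lambda_{\sf free}\le2$, while $\lambda_{\max}(G)\sim\sqrt{2\log d}$.
- Let $X_k=x_kx_k^\top-I/d$, with $x_k$ i.i.d. uniform on $\{\pm d^{-1/2}\}^d$. Take $n=cd$ and let $d\to\infty$. Then $R=1$, $v\to0$ and $\lambda_{\sf free}\le2\sqrt c$, while $\lambda_{\max}(S_n)\to2\sqrt c+1$ (Yin, Bai and Krishnaiah, 1988).

The proofs follow a potential that depends on the current sum and on the variance still to come. Röllin (2018) and Wu, Wei and Rinaldo (2025) represent that remaining variance by a Gaussian. We instead insert it into a smoothed version of (1). The first-order condition for the optimal $Z$ then makes every error term proportional to the *fraction* of the remaining variance used by the current step. These fractions sum to a logarithm, which is why $\sigma$ disappears.

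Several ingredients have precedents. Updating a resolvent one summand at a time goes back to Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013). Our update is a discrete analogue of the characteristics of von Soosten and Warzel (2019). The use of the Golden–Thompson inequality follows Ahlswede and Winter (2002). We also recall regularized forms of (1) serving as potentials in recent work on matrix discrepancy, and make no claim to that idea.

### 3.2 Bounds for Markov chain induced martingales

On a finite state space, budgets on the visit counts $\mathsf N_n(s)=\#\{k\le n:s_{k-1}=s\}$ take the place of a mixing assumption.

**Theorem 3.4 (Finite Markov chains).** *Let $X_k=F(s_{k-1},s_k)$ be Markov chain induced, with a finite state space, $\|F\|\le R$ and $\|F\|_*\le rR$. Fix integers $n_s\ge0$, and let*
$$\mathcal C_G(M)=\sum_sn_s\,\mathbb E_{s'\sim P(\cdot\mid s)}\langle F(s,s'),M\rangle^2 .$$
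*With probability at least $1-\delta$, the bound (4) holds for all $n$ such that $\mathsf N_n(s)\le n_s$ for every $s$.*

For general state spaces, or time-dependent $F$, we use a one-sided form of the deterministic terminal quadratic variation condition of Wu, Wei and Rinaldo (2025).

**Theorem 3.5 (Bounded terminal quadratic variation).** *Under Assumption 1, with probability at least $1-\delta$,*
$$\lambda_{\max}(H+S_n)\le\lambda_{\sf free}+C\big(v\sqrt\ell+\sqrt{R\sigma\ell}+R\ell\big)$$
*for all $n$ such that $\sum_{k\le n}\mathcal C_k\le\mathcal C_G$.*

The proof combines Corollary 3.2 with the use of Stahl's theorem introduced by Tropp (2026) for independent sums.

For independent summands, $\sigma\le1$ together with polynomially small $v$ and $R$ implies $\lambda_{\max}(S_n)\le2+o(1)$ with high probability. For martingales this is false.

**Proposition 3.6 (An envelope is needed).** *For arbitrarily large $d$, there is a martingale in $\mathbb S^d$ with increments of rank two such that, almost surely,*
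$$\sum_k\mathbb E[X_k^2\mid\mathscr F_{k-1}]\preceq I,\qquad \sum_k\mathcal C_k(M)\le d^{-1/2}\|M\|_{\mathsf F}^2,\qquad\|X_k\|\le d^{-1/4},$$
*and yet $\mathbb E\lambda_{\max}(S_n)\ge\sqrt{\log d}/C$.*

## 4 Application to TD learning with linear function approximation

Let $\phi$ map states to the unit ball of $\mathbb R^d$, and let $\gamma$ be the discount factor. TD learning is driven by the matrices
$$A_k=\phi(s_{k-1})\big(\phi(s_{k-1})-\gamma\phi(s_k)\big)^\top .$$
Their average estimates the matrix $A$ that appears both in the TD fixed point equation and in the asymptotic covariance of averaged TD. The part of the estimation error caused by the random transitions is
$$\sum_{k\le T}\big(A_k-\mathbb E[A_k\mid\mathscr F_{k-1}]\big)=-\gamma M_T,\qquad M_T=\sum_{k\le T}\phi(s_{k-1})\big(\phi(s_k)-\mathbb E[\phi(s_k)\mid s_{k-1}]\big)^\top .$$

**Theorem 4.1 (Transition noise in the TD matrix).** *For any Markov chain and any initial law, each of the following holds with probability at least $1-\delta$.*

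*(a) Let the features be tabular, $\phi(s)=e_s$, and fix positive integers $n_s$. For all $T$ with $\mathsf N_T(s)\le n_s$ for every $s$,*
$$\|M_T\|\le\sqrt{\max_sn_s}+\sqrt{\max_{s'}\sum_sn_sP(s'\mid s)}+C\Big(1+\sqrt{\max_{s,s'}n_sP(s'\mid s)}\Big)\ell .$$

*(b) Suppose that $\operatorname{Cov}(\phi(s_1)\mid s_0=s)\preceq\Omega$ for all $s$. Fix $\Xi\succeq0$, and set $\varsigma=\sqrt{\|\Xi\|\operatorname{Tr}\Omega}+\sqrt{\|\Omega\|\operatorname{Tr}\Xi}$. For all $T$ with $\sum_{k<T}\phi(s_k)\phi(s_k)^\top\preceq\Xi$,*
$$\|M_T\|\le\varsigma+C\big(\sqrt{\|\Xi\|\|\Omega\|\ell}+\sqrt{\varsigma\ell}+\ell\big).$$

The proof is in Appendix C. The conditions on $T$ can be checked from the observed trajectory.

As an illustration, take $\Xi=(T/d)I$, $\Omega=I/d$ and $\delta=1/d$ in (b). The bound is $(2+o(1))\sqrt{T/d}$ when $d\to\infty$ and $T\gg d\log^2d$. The matrix Freedman inequality gives order $\sqrt{T\log(d)/d}$.

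## 5 Discussion and future directions

Up to logarithms, the largest eigenvalue exceeds its free prediction by at most the size of the weak fluctuations plus the size of one increment. Three questions remain open.

- The logarithmic powers in (2) and (4) are probably not optimal. It is natural to ask whether the remainder $v\sqrt\ell+R\ell$ always suffices.
- We do not know whether the term $\sqrt{R\sigma\ell}$ is necessary in Theorem 3.5.
- Our bounds are one-sided and concern only the outer edges of the spectrum. Lower bounds and interior edges at the same precision would need further ideas.

## A Preliminary facts

### A.1 Variance maps

Every covariance can be written as $\sum_i\langle G_i,M\rangle^2$ with finitely many $G_i\in\mathbb S^d$. Its variance map is then $\mathcal Q(M)=\sum_iG_iMG_i$. We write $\mathcal C_{\mathcal Q}$, $v(\mathcal Q)$ and $\sigma_*(\mathcal Q)$ for the associated quantities. The map $\mathcal Q$ is self-adjoint and preserves the order $\preceq$. By duality, $\|\sum_ic_iG_i\|_{\mathsf F}\le v(\mathcal Q)\|c\|_2$.

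We have $u^\top\mathcal Q(yy^\top)u=\mathcal C_{\mathcal Q}(uy^\top)$. Hence an inequality between covariances implies the same inequality between variance maps on positive semidefinite arguments. The same identity gives
$$\|\mathcal Q(M)\|\le\sigma_*(\mathcal Q)^2\operatorname{Tr}M\quad(M\succeq0),\qquad\text{so that}\quad\sigma^2\le dv^2. \tag{5}$$

Stack the blocks $MG_i$ into a column $\widehat M$. Then $\mathcal Q(M^\top N)=\widehat M^\top\widehat N$. Therefore, for $B\succ0$ and $\rho\succeq0$,
$$\|B^{-1/2}\mathcal Q(M^\top N)\rho^{1/2}\|_{\mathsf F}^2\le\|B^{-1/2}\mathcal Q(M^\top M)B^{-1/2}\|\,\operatorname{Tr}[\rho\,\mathcal Q(N^\top N)]. \tag{6}$$

**Lemma A.1.** *Let $\epsilon>0$ satisfy $\epsilon\ge v$, let $0\le\tau\le1+1/d$, and put $\mathcal M=\tau\mathcal V_G+\epsilon^2\mathrm{id}$. Then*
$$\inf_{Z\succ0}\lambda_{\max}\big(H+Z^{-1}+\mathcal M(Z)\big)\le\lambda_{\sf free}+3\epsilon .$$

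*Proof.* Given $Z$, let $Z_\epsilon=(Z^{-1}+\epsilon I)^{-1}$. Then $Z_\epsilon\preceq Z$ and $Z_\epsilon\preceq I/\epsilon$. By (5),
$$\mathcal M(Z_\epsilon)\preceq\mathcal V_G(Z)+\Big(\frac{\sigma^2}{d\epsilon}+\epsilon\Big)I\preceq\mathcal V_G(Z)+2\epsilon I .$$
Since $Z_\epsilon^{-1}=Z^{-1}+\epsilon I$, the claim follows. ∎

### A.2 Trace and maximal inequalities

The function $\operatorname{Tr}\exp$ is monotone and convex on $\mathbb S^d$. The Golden–Thompson inequality, together with $e^y\le1+y+y^2$ for $y\le1$, gives
$$\operatorname{Tr}e^{K+Y}\le\operatorname{Tr}\big[e^K(I+Y+Y^2)\big]\qquad(K,Y\in\mathbb S^d,\ Y\preceq I). \tag{7}$$

**Theorem A.2 (Stahl, 2013).** *For $K,X\in\mathbb S^d$, there is a finite positive measure $m$ on $[-\|X\|,\|X\|]$ such that $\operatorname{Tr}e^{K+sX}=\int e^{sy}\,m(dy)$ for all real $s$.*

We also use Ville's inequality: a nonnegative supermartingale ever exceeds $1/\delta$ times its initial value with probability at most $\delta$.

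## B Proofs of the main results

### B.1 Two potentials

Let $\mathcal Q$ be a variance map, let $\epsilon>0$, and put $\mathcal M=\mathcal Q+\epsilon^2\mathrm{id}$. For $\beta>0$, the first potential is
$$\Psi(H,\mathcal M)=\inf_{Z\succ0}\operatorname{Tr}\exp\big\{\beta\big(H+Z^{-1}+\mathcal M(Z)\big)\big\}.$$
It does not increase when $\mathcal M$ is decreased on positive definite arguments.

An increment of high rank can change $\mathcal M(Z)$ by a large amount. The second potential measures this change relative to a weight matrix $B$. Set
$$p=8\log(11d^3),\qquad\kappa=\frac{\epsilon}{pd^3},\qquad\mathsf{smax}(K)=\epsilon\log\operatorname{Tr}e^{K/\epsilon}.$$
For $W\succ0$, put $Z_1=W^{-1}$, $Z_2=(W+\epsilon I)^{-1}$ and
$$K=H+W+\tfrac12\mathcal M(Z_1+Z_2),\qquad B=\epsilon I+\mathcal M(Z_1-Z_2).$$
With $N$ ranging over $\mathbb S^d$, define
$$\Phi(H,\mathcal M)=\inf_{W\succ0,\ \|N\|\le1/4}\Big\{\mathsf{smax}\big(K-B^{1/2}NB^{1/2}\big)+\kappa\operatorname{Tr}\cosh(pN)\Big\}.$$

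Every feasible pair satisfies
$$K-B^{1/2}NB^{1/2}\succeq K-\tfrac14B\succeq H+W+\tfrac{\epsilon^2}4W^{-1}-\tfrac\epsilon4I\succeq H. \tag{8}$$
Consequently, both potentials dominate the largest eigenvalue:
$$\Psi(H,\mathcal M)\ge e^{\beta\lambda_{\max}(H)},\qquad\Phi(H,\mathcal M)\ge\lambda_{\max}(H). \tag{9}$$
For $\mathcal M$ as in Lemma A.1, and taking $N=0$ in $\Phi$, we also have
$$\Psi(H,\mathcal M)\le d\,e^{\beta(\lambda_{\sf free}+3\epsilon)},\qquad\Phi(H,\mathcal M)\le\lambda_{\sf free}+\epsilon(4+\log d). \tag{10}$$

An *admissible step with fraction $a$* consists of a deterministic variance map $\mathcal Q$, a random matrix $X\in\mathbb S^d$ and a $\sigma$-field $\mathscr G$ such that:

- $\|X\|\le R$, $\|X\|_*\le rR$ and $\mathbb E[X\mid\mathscr G]=0$;
- $\mathcal C_X\le a\,\mathcal C_{\mathcal Q}$;
- $\mathcal Q-\mathcal D$ is a variance map, where $\mathcal D(M)=\mathbb E[XMX\mid\mathscr G]$.

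Here $\mathcal D$ is a $\mathscr G$-measurable linear map, which we also apply to random arguments. The following two propositions are proved in Appendix D.

**Proposition B.1.** *Consider an admissible step. If $\epsilon\ge\max\{v(\mathcal Q),\sqrt r\sigma_*(\mathcal Q),2R\}$ and $\beta\le1/(4R)$, then*
$$\mathbb E\,\Psi(H+X,\mathcal M-\mathcal D)\le\Psi(H,\mathcal M)\exp\{a(2\beta R+24\beta^2\epsilon^2)\}.$$

**Proposition B.2.** *There is a universal constant $C_0$ such that, for an admissible step with $\epsilon\ge\max\{v(\mathcal Q),C_0pR\}$,*
$$\mathbb E\exp\{\Phi(H+X,\mathcal M-\mathcal D)/\epsilon\}\le\exp\{\Phi(H,\mathcal M)/\epsilon+Cpa\}.$$

Both potentials are countable infima of continuous functions, hence Borel. The propositions can therefore be applied to conditional laws.

### B.2 Proof of Theorem 3.1

Replace $X_k$ and $a_k$ by zero as soon as $a_1+\dots+a_k>1$. This is a predictable modification, so we may assume $\sum_ka_k\le1$. Let $\tau_k=1+1/d-\sum_{j\le k}a_j$. Then
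$$\sum_k\frac{a_k}{\tau_{k-1}}\le\int_{1/d}^{1+1/d}\frac{d\tau}\tau=\log(d+1)\le\ell. \tag{11}$$

**Proof of (3).** Put $\epsilon_k^2=\tau_kw^2+4R^2$ and $\mathcal M_k=\tau_k\mathcal V_G+\epsilon_k^2\mathrm{id}$. Conditionally on $\mathscr F_{k-1}$, the step with $\mathcal Q=\tau_{k-1}\mathcal V_G$, $X=X_k$ and trivial $\mathscr G$ is admissible with fraction $a_k/\tau_{k-1}$. Also, $\mathcal M_k\le\mathcal M_{k-1}-\mathcal D$ on positive definite arguments.

Let $\Psi_k=\Psi(H+S_k,\mathcal M_k)$. For $\beta\le1/(4R)$, Proposition B.1 gives
$$\mathbb E[\Psi_k\mid\mathscr F_{k-1}]\le\Psi_{k-1}\exp\Big\{26\beta R\frac{a_k}{\tau_{k-1}}+24\beta^2w^2a_k\Big\}.$$
By Ville's inequality and (9)–(11), with probability at least $1-\delta$, all $n$ satisfy
$$\lambda_{\max}(H+S_n)\le\lambda_{\sf free}+3\epsilon_0+26R\ell+24\beta w^2+\ell/\beta .$$
We have $3\epsilon_0\le5w+6R$. Choosing $1/\beta=\max\{4R,\,w\sqrt{24/\ell}\}$ proves (3).

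**Proof of (2).** Fix $\epsilon=\max\{2v,C_0pR\}$. Let $\mathcal Q_k$ be the variance map with covariance $\tau_0\mathcal C_G-\sum_{j\le k}\mathcal C_j$. This covariance lies between $\tau_k\mathcal C_G$ and $2\mathcal C_G$. Hence $v(\mathcal Q_k)\le\epsilon$, and the $k$th step is again admissible with fraction $a_k/\tau_{k-1}$.

By Proposition B.2,
$$\exp\Big\{\Phi(H+S_k,\mathcal Q_k+\epsilon^2\mathrm{id})/\epsilon-Cp\sum_{j\le k}a_j/\tau_{j-1}\Big\}$$
is a supermartingale. Ville's inequality and (9)–(11) bound the remainder by $C\epsilon p\ell$. Since $p\le C\ell$, this proves (2). ∎

### B.3 Proof of Corollary 3.2

Write $G=\sum_ig_iG_i$ with independent standard Gaussians $g_i$. For $k\le n$, let $X_k=n^{-1/2}\sum_i\varepsilon_{ki}G_i$ with independent signs $\varepsilon_{ki}$. Apply (3) with $a_k=1/n$, $r=1$ and $R=n^{-1/2}\sum_i\|G_i\|_*$, so that $w=v$.

As $n\to\infty$, we have $R\to0$ and $S_n\to G$ in law. This gives the tail bound. Integrating it and using Jensen's inequality gives the bound on the mean. ∎

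### B.4 Proof of Theorem 3.3

Reveal the summands in an independent, uniformly random order $\pi$. Let $\mathcal Q_k$ be the sum of the variance maps of the summands still hidden after $k$ steps.

Conditionally on the first $k-1$ steps, take $\mathcal Q=\mathcal Q_{k-1}$, $X=X_{\pi_k}$ and $\mathscr G=\sigma(\pi_k)$. This step is admissible with fraction $1/(n-k+1)$, and $\mathcal Q-\mathcal D=\mathcal Q_k$. Moreover, $v(\mathcal Q_k)\le v$ and $\sigma_*(\mathcal Q_k)\le\sigma_*$.

Stop when $m=\lfloor n\delta/(2d^2)\rfloor$ summands remain. The fractions used sum to at most $1+\log(2d^2/\delta)\le2\ell$. By (5), the hidden sum has expected squared Frobenius norm
$$\frac mn\operatorname{Tr}\mathbb EG^2\le\frac{\delta v^2}2 .$$
Its norm is therefore at most $v$, with probability at least $1-\delta/2$.

For the revealed sum, iterate one of the two propositions, then use (9), (10) and Markov's inequality at level $\delta/2$.

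- Proposition B.2 with $\epsilon=\max\{v,C_0pR\}$ gives the remainder $C\epsilon p\ell\le C(v\ell^2+R\ell^3)$.
- Proposition B.1 with $\epsilon=w+2R$ and $\beta=1/(2\epsilon)$ gives the remainder $C\epsilon\ell\le C(w+R)\ell$.

Use whichever is smaller. ∎

### B.5 Proof of Theorem 3.4

Take independent variables $y_{s,j}\sim P(\cdot\mid s)$, and build the chain by moving to $y_{s,j}$ on its $j$th departure from $s$. Let
$$\bar S=\sum_s\sum_{j\le n_s}F(s,y_{s,j}).$$
This is an independent sum with covariance $\mathcal C_G$. Given the trajectory up to time $n$, the unused variables keep their original laws. Hence $\bar S_n=\mathbb E[\bar S\mid s_0,\dots,s_n]$ equals $S_n$ whenever $\mathsf N_n(s)\le n_s$ for all $s$.

Let $\mathcal E(\cdot)$ be either of the two polynomial remainders in (4), including its constant. Define the convex function
$$g(S)=\big(\lambda_{\max}(H+S)-\lambda_{\sf free}-\mathcal E(\ell)\big)_+ .$$
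Since $\mathcal E'(\ell+y)\le3(1+y)^2\mathcal E(\ell)$, Theorem 3.3 gives
$$\mathbb Eg(\bar S)\le\int_0^\infty\mathcal E'(\ell+y)\,\delta e^{-y}\,dy\le15\,\delta\,\mathcal E(\ell).$$
By Doob's inequality, $\sup_ng(\bar S_n)\le15\mathcal E(\ell)$ with probability at least $1-\delta$. ∎

### B.6 Proof of Theorem 3.5

Fix $\beta\le1/R$. Put $f(K)=\operatorname{Tr}e^{\beta K}$ and $q_K(X)=\frac12D^2f(K)[X,X]$. We use two scalar inequalities: $e^y\le1+y+(1+\beta R)y^2/2$ for $|y|\le\beta R$, and $\cosh y\ge1+y^2/2$ for all $y$. By Theorem A.2, they imply
$$f(K+X)\le f(K)+Df(K)[X]+(1+\beta R)\,q_K(X)\qquad(\|X\|\le R),$$
$$\tfrac12\big[f(K+N)+f(K-N)\big]\ge f(K)+q_K(N)\qquad(N\in\mathbb S^d).$$
Thus $\mathbb Ef(K+X)\le\mathbb Ef(K+N)$ whenever $X$ is centered with $\|X\|\le R$, and $N$ is centered Gaussian with covariance $(1+\beta R)\mathcal C_X$.

By predictable stopping, assume that $\sum_k\mathcal C_k\le\mathcal C_G$. Let $L_k$ be the average of $f(H+S_k+N)$ over a centered Gaussian $N$ with covariance $(1+\beta R)(\mathcal C_G-\sum_{j\le k}\mathcal C_j)$. This covariance is $\mathscr F_{k-1}$-measurable, so the comparison above makes $(L_k)$ a supermartingale. Jensen's inequality gives $L_k\ge f(H+S_k)$.

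Let $\bar\lambda=\mathbb E\lambda_{\max}(H+\sqrt{1+\beta R}\,G)$. This eigenvalue is a $\sqrt2\sigma_*$-Lipschitz function of the underlying standard Gaussians. Gaussian concentration therefore gives $L_0\le d\exp(\beta\bar\lambda+\beta^2\sigma_*^2)$. By Corollary 3.2 and (1),
$$\bar\lambda\le\mathbb E\lambda_{\max}(H+G)+\tfrac12\beta R\,\mathbb E\lambda_{\max}(G)\le\lambda_{\sf free}+\beta R\sigma+Cv\sqrt\ell .$$
Ville's inequality now gives the remainder $Cv\sqrt\ell+\beta(R\sigma+\sigma_*^2)+\ell/\beta$. Optimize over $\beta\le1/R$. ∎

### B.7 Proof of Proposition 3.6

Let $d=16^m$ and $E_1=\mathbb R^d$. At stage $j\le m$ we have a subspace $E_j$ of dimension $d_j=d/4^{j-1}\ge4\sqrt d$, with an orthonormal basis $(u_i)$ determined by the earlier stages.

For each pair $i<i'$ in turn, add the increment $\pm(md_j)^{-1/2}(u_iu_{i'}^\top+u_{i'}u_i^\top)$ with a fresh random sign. The sum over the stage is $m^{-1/2}W_j$, where $W_j$ is a normalized Wigner matrix on $E_j$. Let $E_{j+1}\subset E_j$ be spanned by its top $d_j/4$ eigenvectors.

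Each stage contributes at most $I/m$ to $\sum_kX_k^2$, and at most $2\|M\|_{\mathsf F}^2/(md_j)$ to $\sum_k\mathcal C_k(M)$. The three stated bounds follow.

Testing against a unit vector of $E_{m+1}$ gives
$$\lambda_{\max}(S_n)\ge m^{-1/2}\sum_{j\le m}\lambda_{d_j/4}(W_j).$$
Each eigenvalue on the right lies in $[-2,2]$, because $\|W_j\|_{\mathsf F}^2\le d_j$. By the semicircle law, its mean converges to the upper quartile of that law, which is positive. Hence $\mathbb E\lambda_{\max}(S_n)\ge\sqrt m/C$ for large $m$. ∎

## C Proof of Theorem 4.1

Pass to the dilation $M\mapsto\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$, whose largest eigenvalue is $\|M\|$. The dilated increments satisfy Assumption 1 with $R=r=2$. Dilation preserves inequalities between covariances, and multiplies $v^2$ by at most $2$.

Let $G$ be the reference matrix before dilation, and suppose that $\|\mathbb EGG^\top\|\le\sigma_1^2$ and $\|\mathbb EG^\top G\|\le\sigma_2^2$. Choosing $Z=\operatorname{diag}(I/\sigma_2,I/\sigma_1)$ in (1) gives $\lambda_{\sf free}\le\sigma_1+\sigma_2$.

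For (a), the rows of $G$ are independent, and row $s$ has covariance at most $n_s\operatorname{diag}P(\cdot\mid s)$. We may therefore take $\sigma_1^2=\max_sn_s$ and $\sigma_2^2=\max_{s'}\sum_sn_sP(s'\mid s)$. Also $v^2\le2\max_{s,s'}n_sP(s'\mid s)$. Apply Theorem 3.4 with the remainder $(w+R)\ell$.

For (b), the conditional covariances at $M$ sum to at most $\operatorname{Tr}(\Xi M\Omega M^\top)$. This is the covariance of $G=\Xi^{1/2}W\Omega^{1/2}$, where $W$ has i.i.d. standard Gaussian entries. Here $\sigma_1+\sigma_2=\varsigma$, $\sigma\le\varsigma$ and $v^2\le2\|\Xi\|\|\Omega\|$. Apply Theorem 3.5. ∎

## D Proofs of the supporting propositions

### D.1 The resolvent update

**Lemma D.1.** *Consider an admissible step. Let $c\ge1$ and $\epsilon\ge\max\{v(\mathcal Q),2\sqrt cR\}$. Suppose that deterministic matrices $Z,\rho\succ0$ satisfy $\operatorname{Tr}\rho=1$ and*
$$Z\mathcal M(\rho)Z\preceq c\rho. \tag{12}$$
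*Then*
$$\|Z\|\le\sqrt c/\epsilon,\qquad\operatorname{Tr}[\rho\mathcal M(Z^2)]\le c,\qquad\mathbb E\operatorname{Tr}[\rho XZ^2X]\le ca. \tag{13}$$
*The matrix $Z'=(Z^{-1}-X)^{-1}$ is positive definite, with $\|Z'\|\le2\|Z\|\le1/R$, and*
$$Z'-Z=Z(X+XZ'X)Z,\qquad Z'\preceq Z+2RZ^2,\qquad\mathbb E[Z'\mid\mathscr G]\succeq Z. \tag{14}$$
*Finally, let $B\succeq I$ be deterministic, with $\mathcal Q(ZX^2Z)\preceq\epsilon^2B$ almost surely. Then $Y=\mathcal M(Z'-Z)-\mathcal D(Z')$ satisfies*
$$\mathbb E\|B^{-1/2}Y\rho^{1/2}\|_{\mathsf F}^2\le24c^2a\epsilon^2. \tag{15}$$

*Proof.* By (12), $\epsilon^2Z\rho Z\preceq c\rho$. Testing this on a top eigenvector of $Z$ gives the first bound in (13). Taking the trace of (12) gives the second. The third follows from the second and $\mathcal V_X(Z^2)\preceq a\mathcal Q(Z^2)$.

Now $R\|Z\|\le1/2$, so $Z'\succ0$ and $Z'\preceq(Z^{-1}-RI)^{-1}\preceq Z+2RZ^2$. The resolvent identity gives
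$$\Delta:=Z'-Z=ZXZ'=Z'XZ=ZXZ+ZXZ'XZ .$$
The last term is positive semidefinite, so (14) follows.

Since $Z'=(I-ZX)^{-1}Z$, we have $Z'^2=Z'^\top Z'\preceq4Z^2$. Hence $\Delta^2\preceq4ZXZ^2XZ$. By self-adjointness of $\mathcal M$, (12) and (13),
$$\mathbb E\operatorname{Tr}[\rho\mathcal M(\Delta^2)]\le4c\,\mathbb E\operatorname{Tr}[\rho XZ^2X]\le4c^2a. \tag{16}$$

To prove (15), write $[M]=\|B^{-1/2}M\rho^{1/2}\|_{\mathsf F}$ and decompose
$$Y=\mathcal Q(ZXZ)+\mathcal Q(ZX\Delta)+\epsilon^2\Delta-\mathcal D(Z').$$

*First term.* Consider the linear map
$$\mathcal T:M\mapsto\mathcal Q(ZMZ)\rho^{1/2}=\sum_i(G_iZ)\,M\,(ZG_i\rho^{1/2}).$$
Its squared Hilbert–Schmidt norm is $\operatorname{Tr}(\Gamma_1\Gamma_2)$, where $\Gamma_1$ and $\Gamma_2$ are the Gram matrices of the families $(G_iZ)$ and $(ZG_i\rho^{1/2})$. By (13),
$$\|\Gamma_1\|\le v(\mathcal Q)^2\|Z\|^2\le c,\qquad\operatorname{Tr}\Gamma_2=\operatorname{Tr}[\rho\mathcal Q(Z^2)]\le c .$$
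Since $\mathcal C_X(M)\le a\epsilon^2\|M\|_{\mathsf F}^2$, we obtain
$$\mathbb E[\mathcal Q(ZXZ)]^2\le\mathbb E\|\mathcal T(X)\|_{\mathsf F}^2\le c^2a\epsilon^2 .$$

*Second and third terms.* Apply (6) with $M=XZ$ and $N=\Delta$. It gives $[\mathcal Q(ZX\Delta)]^2\le\epsilon^2\operatorname{Tr}[\rho\mathcal Q(\Delta^2)]$. Also $[\epsilon^2\Delta]^2\le\epsilon^4\operatorname{Tr}[\rho\Delta^2]$. These two bounds add up to $\epsilon^2\operatorname{Tr}[\rho\mathcal M(\Delta^2)]$, whose mean is at most $4c^2a\epsilon^2$ by (16).

*Fourth term.* Apply (6) to the variance map $\mathcal D$, with $M=I$ and $N=Z'$. It gives $[\mathcal D(Z')]^2\le4R^2\operatorname{Tr}[\rho\mathcal D(Z^2)]$. The mean of this is at most $4R^2ca\le c^2a\epsilon^2$.

Since $[Y]^2$ is at most four times the sum of the four squares, (15) follows. ∎

### D.2 Proof of Proposition B.1

The term $Z^{-1}+\epsilon^2Z$ ensures that the infimum defining $\Psi$ is attained at some $Z\succ0$. Put
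$$K=H+Z^{-1}+\mathcal M(Z),\qquad\rho=e^{\beta K}/\operatorname{Tr}e^{\beta K}.$$
Differentiating in $Z$ gives the identity
$$Z\mathcal M(\rho)Z=\rho. \tag{17}$$
So Lemma D.1 applies with $c=1$.

Use $Z'$ as a trial point after the step. The increment $X$ cancels:
$$H+X+Z'^{-1}+(\mathcal M-\mathcal D)(Z')=K+Y .$$

**Size of $Y$.** By (5) and (13), $\|\mathcal Q(Z|X|Z)\|\le\sigma_*(\mathcal Q)^2rR/\epsilon^2\le R$. By (14) and $\|Z'\|\le1/R$, we have $Z'-Z\preceq2Z|X|Z$. Therefore
$$Y\preceq2\mathcal M(Z|X|Z)\preceq4RI\preceq I/\beta .$$

**Second moment of $Y$.** The same estimate gives $\mathcal Q(ZX^2Z)\preceq R^2I$. So (15) holds with $B=I$, and $\mathbb E\operatorname{Tr}[\rho Y^2]\le24a\epsilon^2$.

**Mean of $Y$.** By (14) and (17),
$$\operatorname{Tr}[\rho\mathcal M(Z'-Z)]=\operatorname{Tr}[\rho(X+XZ'X)],\qquad\mathbb E\operatorname{Tr}[\rho\mathcal D(Z')]\ge\mathbb E\operatorname{Tr}[\rho XZX].$$
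Subtracting, and using (13) and (14),
$$\mathbb E\operatorname{Tr}[\rho Y]\le\mathbb E\operatorname{Tr}[\rho X(Z'-Z)X]\le2Ra .$$

Inequality (7) now gives
$$\mathbb E\operatorname{Tr}e^{\beta(K+Y)}\le\Psi(H,\mathcal M)\,(1+2\beta Ra+24\beta^2a\epsilon^2).\qquad∎$$

### D.3 Proof of Proposition B.2

**Step 1: optimality conditions.** By (8), the infimum defining $\Phi$ is attained at some $(W,N)$. Let $\rho\succ0$ be the gradient of $\mathsf{smax}$ at the optimum, so that $\operatorname{Tr}\rho=1$. Put $\Gamma=B^{1/2}$ and $\tilde\rho=\Gamma\rho\Gamma$.

Orthogonal conjugation of $N$ preserves both the constraint and $\operatorname{Tr}\cosh(pN)$. Stationarity under these variations gives $N\tilde\rho=\tilde\rho N$. Hence $\Lambda=\Gamma^{-1}N\tilde\rho\,\Gamma^{-1}$ is symmetric, and $\pm\Lambda\preceq\rho/4$.

Next vary $W$ with $N$ fixed, using dots for derivatives. From $\dot B=\dot\Gamma\Gamma+\Gamma\dot\Gamma$ and the commutation relation,
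$$\operatorname{Tr}[\rho(\dot\Gamma N\Gamma+\Gamma N\dot\Gamma)]=\operatorname{Tr}[\Lambda\dot B].$$
Stationarity thus reads $\operatorname{Tr}[\rho\dot K]=\operatorname{Tr}[\Lambda\dot B]$. Put $\rho_1=\rho/2-\Lambda$ and $\rho_2=\rho/2+\Lambda$. Since $\dot Z_j=-Z_j\dot WZ_j$, we get
$$\rho=Z_1\mathcal M(\rho_1)Z_1+Z_2\mathcal M(\rho_2)Z_2. \tag{18}$$
As $\rho_j\succeq\rho/4$, both $Z_1$ and $Z_2$ satisfy (12) with $c=4$.

In particular $W\succeq\epsilon I/2$, which gives $\frac\epsilon3Z_1^2\preceq Z_1-Z_2\preceq\epsilon Z_1^2$. Together with (13), this yields
$$B\succeq\epsilon I+\tfrac\epsilon3\mathcal M(Z_j^2)\quad(j=1,2),\qquad\operatorname{Tr}\tilde\rho=\operatorname{Tr}[\rho B]\le5\epsilon. \tag{19}$$

Finally, let $u$ be a common unit eigenvector of $N$ and $\tilde\rho$, with eigenvalues $\nu$ and $q\in(0,5\epsilon]$. The derivative of the objective along $N+suu^\top$ is $\kappa p\sinh(p\nu)-q$.

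- If $\nu\le0$, increasing $\nu$ would lower the objective. So $\nu>0$.
- Decreasing $\nu$ is then feasible, so the derivative is nonpositive. This gives $\sinh(p\nu)\le5d^3$, and hence $\nu\le1/8$.

Thus $\nu$ is an interior point and the derivative vanishes. We conclude that
$$0\prec N\preceq I/8,\qquad\tilde\rho=\kappa p\sinh(pN). \tag{20}$$

**Step 2: the trial point.** Take $W'=W-X$. Let $Z_j'$ and $Y_j$ be the matrices of Lemma D.1 for $Z=Z_j$. After the step, $K$ and $B$ become
$$K'=K+\tfrac12(Y_1+Y_2),\qquad B'=B+Y_1-Y_2 .$$
Define
$$U_j=\Gamma^{-1}Y_j\Gamma^{-1},\qquad U=\tfrac12(U_1+U_2),\qquad V=U_1-U_2,\qquad x=\|X\|+\|\mathcal D(I)\|^{1/2}\le2R .$$
By (14) and (19),
$$\pm\mathcal M(Z_j'-Z_j)\preceq2\|X\|\,\mathcal M(Z_j^2)\preceq6\|X\|B/\epsilon .$$
Also $\|\mathcal D(Z_j')\|\le\|\mathcal D(I)\|/R\le\|\mathcal D(I)\|^{1/2}$. Hence $\|U_j\|\le6x/\epsilon$. For $C_0$ large, $\|U\|$ and $\|V\|$ are at most $1/2$.

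Choose $N'$ so that $B'^{1/2}N'B'^{1/2}=\Gamma(N+U)\Gamma$. This leaves the $\mathsf{smax}$ term unchanged. Put $J=(I+V)^{-1/2}$. Since $B'=\Gamma(I+V)\Gamma$, the matrix $O=B'^{-1/2}\Gamma J^{-1}$ is orthogonal, and
$$N'=O(N+D)O^\top,\qquad D=J(N+U)J-N .$$
With $L=J-I$, we have
$$D=U+LN+NL+LNL+LU+UL+LUL. \tag{21}$$
Scalar calculus on $[-1/2,1/2]$ gives $L^2\preceq V^2$ and $L\preceq-V/2+V^2$.

It follows that $\|D\|\le Cx/\epsilon\le1/p$ when $C_0$ is large. By (20), $\|N'\|\le1/4$, so the trial point is feasible.

**Step 3: the change in the potential.** Write $|M|_\sim=\|M\tilde\rho^{1/2}\|_{\mathsf F}$. Apply (7) to both exponentials in $\cosh$. Then use (20) and $\cosh y\le\sinh y+1$ for $y\ge0$. This gives
$$\Phi(H+X,\mathcal M-\mathcal D)-\Phi(H,\mathcal M)\le\xi_1+\xi_2,$$
where
$$\xi_1=\operatorname{Tr}[\tilde\rho D],\qquad\xi_2=p|D|_\sim^2+\kappa p^2\|D\|_{\mathsf F}^2 .$$
By (19) and $\|D\|\le1/p$, we have $|\xi_1|+\xi_2\le11\epsilon/p\le\epsilon$. By Cauchy–Schwarz, $\xi_1^2\le5\epsilon|D|_\sim^2\le\epsilon\xi_2$. Hence
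$$e^{(\xi_1+\xi_2)/\epsilon}\le1+(\xi_1+5\xi_2)/\epsilon. \tag{22}$$

Let $\Theta=|U_1|_\sim^2+|U_2|_\sim^2$. Because $N$ commutes with $\tilde\rho$, we have $|LN|_\sim\le|L|_\sim\le|V|_\sim$. Every other term of (21) is a bounded matrix times $U$ or $L$. Therefore $|D|_\sim^2\le C\Theta$.

For $\xi_1$, note that $0\preceq\tilde\rho N\preceq\tilde\rho$. This gives
$$\operatorname{Tr}[\tilde\rho(LN+NL)]=2\operatorname{Tr}[\tilde\rho NL]\le-\operatorname{Tr}[\tilde\rho NV]+2|V|_\sim^2 .$$
The last four terms of (21) contribute at most $C\Theta$, by Cauchy–Schwarz. Thus
$$\xi_1\le\operatorname{Tr}[\tilde\rho U]-\operatorname{Tr}[\tilde\rho NV]+C\Theta=\sum_{j=1}^2\operatorname{Tr}[\rho_jY_j]+C\Theta. \tag{23}$$

**Step 4: taking expectations.** Three estimates remain.

First, use (14) and (18), together with $Z_2'\preceq Z_1'$ and $Z_2\preceq Z_1$. Then use $Z_1'-Z_2\preceq(2R+\epsilon)Z_1^2$ and (13). This gives
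$$\mathbb E\sum_j\operatorname{Tr}[\rho_jY_j]\le\mathbb E\operatorname{Tr}[\rho X(Z_1'-Z_2)X]\le4a(2R+\epsilon)\le8a\epsilon .$$

Second, by (19) the matrix $B/\epsilon$ satisfies the hypotheses of (15) for each $Z_j$. Since $|U_j|_\sim=\|B^{-1/2}Y_j\rho^{1/2}\|_{\mathsf F}$, we get $\mathbb E\Theta\le Ca\epsilon$.

Third, $\mathbb Ex^2\le4\,\mathbb E\|X\|_{\mathsf F}^2\le4ad^2\epsilon^2$. Therefore
$$\kappa p^2\,\mathbb E\|D\|_{\mathsf F}^2\le C\kappa p^2d^3a=Cpa\epsilon .$$

Inserting these three estimates into (22) and (23) gives $\mathbb Ee^{(\xi_1+\xi_2)/\epsilon}\le1+Cpa$, which proves the proposition. ∎
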